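# Pathwise Forgetting in Score-based Generative Models Has a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse diffusion of a score-based generative model is known to forget early errors in law. This paper asks whether an individual sample forgets them when the driving noise is held fixed. We prove an exact identity, valid for every data distribution, that expresses the growth of perturbations as squared shear minus squared stretching. For data that fluctuate weakly and isotropically at all scales, it yields a universal Lyapunov spectrum. To leading order, the $i$-th exponent is $\Delta(d-4i)/(d(d+2))$, where $\Delta$ is the codimension of the data. The exact sampler therefore forgets pathwise when $d\le3$ and is chaotic when $d\ge5$. We verify the hypotheses for Gaussian multiplicative chaos and compute the Hölder exponent with which the sample depends on an early error. For hierarchical data built from a periodic pattern at well-separated scales, we show that a finite critical dimension exists however strong the pattern is.

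## 1 Introduction

Score-based generative models (SGMs) turn Gaussian noise into data by running a diffusion backward in time (Song et al., 2021). Using Harris' theorem, Strasman et al. (2026) showed that this process forgets, so that early errors are discounted in the law of the output. Dupuis et al. (2026) and Giapitzakis et al. (2026) have since obtained further bounds of this kind. All these results concern distributions.

A second question concerns the sample itself. Run the sampler twice with the same noise and perturb one run early on. Is the perturbation damped or amplified as the structure of the data emerges? This matters whenever a seed is reused or a gradient is propagated through the sampler. It also underlies Wasserstein bounds proved by synchronous coupling (Gentiloni-Silveri and Ocello, 2025).

Strasman et al. settle the Gaussian case, where the flow is linear. Upper bounds are available for log-concave data and some related classes (Mikulincer and Shenfeld, 2024). They do not decide between damping and amplification in general, because the Jacobian of the score changes sign along a trajectory and its successive values do not commute.

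**Contributions.** We show that the answer depends on the dimension.

- For arbitrary data, we give an exact formula for the volume growth of the sampling flow (Proposition 3.1). It bounds the expansion by the relative entropy or by the codimension of the data, with no regularity assumption.
- For weakly fluctuating isotropic data, we compute all Lyapunov exponents to leading order (Theorem 4.1). The top one changes sign at $d=4$, and in high dimension about a quarter of the directions expand.
- For Gaussian multiplicative chaos of small strength $\gamma$, an early error of size $\delta$ moves the output law by $O(\delta)$. It moves the sample by $\delta^{\alpha}$, where $\alpha=1-\gamma^2\frac{d-4}{d(d+2)}+O(\gamma^{7/3})$ (Theorem 4.3).
- For smooth hierarchical data, we prove the existence of a critical dimension with no smallness condition on the pattern (Theorem 4.5).

The profile $d-4i$ is the one found by Le Jan (1985) and Baxendale and Harris (1986) for isotropic gradient flows that are white in time. Appendix A discusses this and other related work.

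## 2 Background

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The standard Gaussian density on $\mathbb R^d$ is $\varphi$. For an orthogonal projection $P$, we set $P^\perp=I-P$. In all statements, $C$ denotes a constant depending only on $d$.

**The backward process.** Let $\pi$ be the data distribution and $p_\sigma=\pi*\mathcal N(0,\sigma^2I)$. We rescale so that the largest noise level is $1$ and set $\sigma_u=e^{-u/2}$ for $u\ge0$. Define
$$S=\sigma_u\nabla\log p_{\sigma_u},\qquad H=\sigma_u^2\nabla^2\log p_{\sigma_u},\qquad T=\sigma_u^3\nabla^3\log p_{\sigma_u}.$$
The variance exploding backward process solves
$$dX_u=\sigma_uS(u,X_u)\,du+\sigma_u\,dW_u.\tag{1}$$
The variance preserving process differs from it by a deterministic change of time and scale. We write $S_u,H_u,T_u$ for the values along the trajectory and $\mathcal F_u$ for its filtration.

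We take $X_0\sim p_1$. Since $p_1>0$, almost sure statements remain true for every initial law with a density, including the usual Gaussian one. By time reversal,
$$X_u=X_\infty+\sigma_uZ_u,\tag{2}$$
where $X_\infty\sim\pi$ is the generated sample and $Z$ is an independent stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|/2}I$. Differentiating the Gaussian kernel gives
$$S_u=-\mathbb E[Z_u\mid\mathcal F_u],\qquad I+H_u=\operatorname{Cov}(Z_u\mid\mathcal F_u),\tag{3}$$
and $-T_u$ is the corresponding third central moment. In particular $H\succeq-I$ everywhere. The heat equation and Itô's formula give
$$\begin{aligned}d\log p_{\sigma_u}(X_u)&=\tfrac12|S_u|^2du+\langle S_u,dW_u\rangle,\\ dS_u&=-\tfrac12S_u\,du+H_u\,dW_u,\\ dH_u&=-(H_u+H_u^2)\,du+T_u[dW_u].\end{aligned}\tag{4}$$

**The sampling flow.** Let $J_u$ be the derivative of $X_u$ with respect to $X_0$ at fixed $W$. It solves $\dot J_u=H_uJ_u$ with $J_0=I$. Denote its singular values by $s_1(u)\ge\dots\ge s_d(u)$. The *Lyapunov exponents* are the limit points of $u^{-1}\log s_i(u)$. An exponent $\mu$ means that a perturbation has been multiplied by about $\sigma^{-2\mu}$ when the sampler reaches noise level $\sigma$.

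We say that the sampler *forgets pathwise* if the top exponent is negative, and is *chaotic* if it is positive. Gaussian data with covariance $\Sigma\succ0$ lie on the boundary: $J_u=(\Sigma+\sigma_u^2I)(\Sigma+I)^{-1}$, and all exponents vanish.

If $\pi$ is carried by a linear subspace, (1) splits and the normal part of $J_u$ is $e^{-u}I$. In that case $d$ may be read below as the dimension of the subspace.

## 3 Pathwise forgetting of the backward process

**Shear against stretching.** Fix a subspace $V$ of dimension $r$. Let $P_u$ be the projection onto $J_uV$, and let $\operatorname{vol}_u(V)$ be the factor by which $J_u$ multiplies $r$-dimensional volume in $V$. For symmetric $H$, define
$$q(P,H)=\|P^\perp HP\|^2-\|PHP\|^2=\operatorname{tr}(PH^2)-2\operatorname{tr}(PHPH).$$
The term $\|P^\perp HP\|^2$ measures the rotation of the subspace, and $\|PHP\|^2$ its deformation. Note that $q(P,H)\le\frac12\|H\|^2$.

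**Proposition 3.1.** *For every $\pi$ and every $V$,*
$$\log\operatorname{vol}_u(V)=\int_0^uq(P_s,H_s)\,ds+\operatorname{tr}(P_0H_0)-\operatorname{tr}(P_uH_u)+\int_0^u\operatorname{tr}(P_sT_s[dW_s]).\tag{5}$$
*The last three terms are almost surely $o(u)$.*

*Proof.* The equation $\dot J=HJ$ gives
$$\frac d{du}\log\operatorname{vol}_u(V)=\operatorname{tr}(PH),\qquad \dot P=P^\perp HP+PHP^\perp.$$
By (4), the drift of $\operatorname{tr}(PH)$ is
$$2\|P^\perp HP\|^2-\operatorname{tr}(PH^2)-\operatorname{tr}(PH)=q(P,H)-\operatorname{tr}(PH).$$
Integrating proves (5). The last claim follows from Lemma B.1. ∎

We pass from volumes to singular values through
$$\log(s_1\cdots s_r)(u)=\max_V\log\operatorname{vol}_u(V)+O(1),\tag{6}$$
where $V$ ranges over the finitely many coordinate subspaces of dimension $r$.

**Data with finite entropy.** The same computation shows that such data can exceed the Gaussian contraction factor only by a bounded amount, whatever the stopping time.

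**Corollary 3.2.** *Suppose that $\operatorname{Cov}(\pi)\preceq I$. Consider the time reversal of $d\vec X_t=-\vec X_t\,dt+\sqrt2\,dB_t$, started from the exact marginal at forward time $t_1$ and stopped at forward time $t_0\in(0,t_1)$. Its volume factor on any subspace $V$ of dimension $r$ satisfies*
$$\mathbb E\log\operatorname{vol}(V)\le-r(t_1-t_0)+\mathrm{KL}(\pi\|\varphi).$$

**Data with structure at every scale.** For these data, the role of the entropy is played by the codimension.

**Assumption 3.3.** There is $\Delta\in[0,d]$ such that, for $\pi$-almost every $x$, $\log\pi(B(x,\sigma))/\log\sigma\to d-\Delta$ as $\sigma\to0$.

**Proposition 3.4.** *Under Assumption 3.3, the following hold almost surely.*

1. *$u^{-1}\int_0^u\|H_s\|^2ds\to\Delta$ and $u^{-1}\log\det J_u\to-\Delta$.*
2. *For every $r$, $\limsup_u u^{-1}\log(s_1\cdots s_r)(u)\le\Delta/2$.*
3. *If $d-\Delta<1/2$, forgetting is exact: all starting points in a random neighborhood of $X_0$ generate the same sample.*

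Both results are proved in Appendix B. When $\Delta>0$, the flow always contracts $d$-dimensional volume. The next section determines when it also contracts lengths.

## 4 Stability of SGMs generation and the critical dimension

**Roughness and anisotropy.** We measure the size of the fluctuations of the data by
$$\varepsilon^4=\limsup_{u\to\infty}\frac1u\int_0^u\big(|S_s|^4+\|H_s\|^4\big)\,ds.$$
Proposition 3.4 gives $\Delta\le\varepsilon^2$.

For $L\ge1$, let $\langle Y\rangle_n$ be the average of a process $Y$ over $I_n=[nL,(n+1)L]$. Let $\Pi$ average a $4$-tensor over the orthogonal group. The anisotropy that survives averaging over $L$ scales is
$$a_L=\limsup_{N\to\infty}\frac1N\sum_{n<N}\big\|\langle H\otimes H\rangle_n-\Pi\langle H\otimes H\rangle_n\big\|.$$
Set $e_L=L\varepsilon^3+\varepsilon^2/\sqrt L$. These quantities may be random.

**Theorem 4.1.** *Suppose that Assumption 3.3 holds and let $L\ge1$. Almost surely, for all $i,r\in\{1,\dots,d\}$,*
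$$\limsup_{u\to\infty}\left|\frac{\log s_i(u)}u-\Delta\,\frac{d-4i}{d(d+2)}\right|\le C(e_L+a_L),\tag{7}$$
$$\limsup_{u\to\infty}\frac{\log(s_1\cdots s_r)(u)}u\le\frac\Delta8+Ce_L.\tag{8}$$

Consider any family of data with $\Delta\to0$, $\varepsilon^2=O(\Delta)$, and $a_L=o(\Delta)$ for $L=\Delta^{-1/3}$. Both errors are then $o(\Delta)$, so the spectrum depends to leading order only on $d$ and $\Delta$. The sum of the positive leading terms in (7) tends to $\Delta/8$ as $d\to\infty$. By (8), isotropic data in high dimension are thus as chaotic as weakly fluctuating data can be.

The proof uses the fact that the $2\times2$ minors of a Hessian are divergences. Write $\mathcal N_{ijkl}=H_{ij}H_{kl}-H_{il}H_{kj}$. The following lemma is proved in Appendix C.

**Lemma 4.2.** *Almost surely, $\limsup_N N^{-1}\sum_{n<N}\|\langle\mathcal N\rangle_n\|\le Ce_L$.*

*Proof of Theorem 4.1.* We may assume that $\varepsilon<\infty$. Call a $C^1$ path of rank-$r$ projections *slow* if $\|\dot P_s\|_{\rm op}\le\|H_s\|+\varepsilon$. The paths in Proposition 3.1 are slow. All the terms $o(u)$ below are uniform over slow paths. By Lemma B.1, an incomplete last window contributes $o(u)$.

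*Step 1: Freezing the subspace.* We have $|q(P,H)-q(P',H)|\le5\|P-P'\|_{\rm op}\|H\|^2$. By Hölder's inequality,
$$\begin{aligned}\int_{I_n}|q(P_s,H_s)-q(P_{nL},H_s)|\,ds&\le5\int_{I_n}(\|H\|+\varepsilon)\int_{I_n}\|H\|^2\\&\le5L\int_{I_n}\big(\|H\|^3+\varepsilon\|H\|^2\big).\end{aligned}$$
Replacing $P_s$ by $P_{nL}$ on each window therefore changes $\int_0^uq$ by at most $10L\varepsilon^3u+o(u)$.

*Step 2: The upper bound.* With $Q=I-4P$,
$$8q(P,H)=\|H\|^2-\operatorname{tr}(QHQH)=\|H\|^2-(\operatorname{tr}QH)^2+\sum_{i,j,k,l}Q_{ij}Q_{kl}\mathcal N_{ijkl}.$$
Apply this with $P=P_{nL}$ and drop the negative square. Step 1, Lemma 4.2 and Proposition 3.4 give
$$\int_0^uq(P_s,H_s)\,ds\le(\Delta/8+Ce_L)u+o(u).$$
With (5) and (6), this proves (8).

*Step 3: Averaging over directions.* The quantity $q(P,H)$ is linear in $H\otimes H$. At a total cost of $Ca_Lu+o(u)$, we may thus replace $q(P_{nL},H_s)$ by $\bar q(H_s)$, where $\bar q(H)$ is the Haar average of $q(P,OHO^\top)$ over $O$.

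This is an orthogonally invariant quadratic form on symmetric matrices, and it depends on $P$ only through $r$. Hence
$$\bar q(H)=c_r\|H\|^2+c_r'\big((\operatorname{tr}H)^2-\|H\|^2\big).$$
The second term is a contraction of $\mathcal N$ and vanishes on matrices of rank one. Evaluating on a rank-one projection gives, for $\theta$ uniform on the sphere,
$$c_r=\mathbb E\big[|P\theta|^2-2|P\theta|^4\big]=\frac rd-\frac{2r(r+2)}{d(d+2)}=\frac{r(d-2r-2)}{d(d+2)}.$$
By Lemma 4.2 and Proposition 3.4, every slow path satisfies
$$\left|\int_0^uq(P_s,H_s)\,ds-c_r\Delta u\right|\le C(e_L+a_L)u+o(u).\tag{9}$$
Since $c_i-c_{i-1}=(d-4i)/(d(d+2))$, equations (5), (6) and (9) prove (7). ∎

**A scale-invariant model.** Let $h$ be the Gaussian field on $\mathbb R^d$ with covariance $-\log|x-y|$, defined up to an additive constant. Let $h_\eta$ be its mollification at scale $\eta$. Its Gaussian multiplicative chaos (Kahane, 1985) is the random measure
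$$M=\lim_{\eta\to0}\eta^{\gamma^2/2}e^{\gamma h_\eta(x)}dx.$$
Given a compactly supported Lipschitz probability density $\rho$, set $\pi_\gamma=\rho M/\int\rho\,dM$. This adds to $\rho$ a random isotropic texture of strength $\gamma$ at every scale.

**Theorem 4.3.** *For each $d$ there is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and almost every $h$, the backward process of $\pi_\gamma$ has the following properties.*

1. *Almost surely, for every $i$,*
$$\limsup_{u\to\infty}\left|\frac{\log s_i(u)}u-\frac{\gamma^2}2\,\frac{d-4i}{d(d+2)}\right|\le C\gamma^{7/3}.$$
2. *Fix a unit vector $v$, and let $X'$ solve (1) from $X_0+\delta v$ with the same noise. With probability tending to one as $\delta\to0$,*
$$\left|\frac{\log|X'_\infty-X_\infty|}{\log\delta}-\Big(1-\gamma^2\frac{d-4}{d(d+2)}\Big)\right|\le C\gamma^{7/3}.$$

*In particular, the sampler forgets pathwise for $d\le3$ and is chaotic for $d\ge5$.*

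Stability in law holds on both sides of this threshold. The output law from $x$ is proportional to $e^{\langle x,y\rangle-|y|^2/2}\pi_\gamma(dy)$, which is Lipschitz in $x$ for total variation. Moreover, stopping at noise level $\sigma>0$ amounts to sampling $p_\sigma$, which satisfies Assumption 3.1 of Strasman et al. (2026).

For $A>0$, set $\Gamma_u=\min\big(1,\sup_{|z|\le A}\|H(u,X_\infty+\sigma_uz)\|\big)$. The following estimates are proved in Appendix D.

**Lemma 4.4.** *For small $\gamma$, almost surely, $\pi_\gamma$ satisfies Assumption 3.3 with $\Delta=\gamma^2/2$, and*
$$\varepsilon\le C\gamma,\qquad a_L\le C\gamma^2(\gamma+L^{-1/2}).$$
*Furthermore, $u^{-1}\int_0^u\Gamma_s\,ds$ converges to a constant that is at most $C_A\gamma$, where $C_A$ depends only on $A$ and $d$.*

*Proof of Theorem 4.3.* Part 1 follows from Lemma 4.4 and Theorem 4.1 with $L=\gamma^{-2/3}$. Part 2 is proved in Appendix E. ∎

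**Patterns of arbitrary strength.** Let $f$ be a positive, non-constant, $2\pi$-periodic trigonometric polynomial with mean one. For independent Haar orthogonal matrices $O_1,\dots,O_n$, define
$$\pi_{n,b}(dx)\propto\varphi(x)\prod_{k=1}^n\prod_{i=1}^df\big(b^k(O_kx)_i\big)\,dx.$$
These data are smooth, may be strongly multimodal at each of their $n$ levels, and also satisfy Assumption 3.1 of Strasman et al.

Let $f_s=f*\mathcal N(0,s)$. Let $\omega$ have density $f/2\pi$ on $[0,2\pi]$, and let $\beta$ be an independent real Brownian motion. Set
$$j=\exp\int_0^\infty(\log f_s)''(\omega+\beta_s)\,ds,\qquad\zeta=\frac12\log\sum_{i=1}^d\theta_i^2j_i^2,\qquad\Lambda_d=\mathbb E\zeta,$$
where the $j_i$ are independent copies of $j$ and $\theta$ is an independent uniform unit vector.

**Theorem 4.5.** *For every $n$ and every unit vector $v$, as $b\to\infty$, $\log|2J_\infty v|$ converges in law to a sum of $n$ independent copies of $\zeta$. The sequence $\Lambda_d$ is strictly increasing, and*
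$$\Lambda_2<0<\lim_{d\to\infty}\Lambda_d.$$
*If $f=1+af_0$ with $f_0$ fixed and $a\to0$, then $\Lambda_d=\operatorname{Var}(j)\big(\frac{d-4}{2(d+2)}+O(a)\big)$.*

The proof is given in Appendix F. Every pattern thus has a critical dimension. Errors are damped exponentially in the number of levels below it, and amplified exponentially above it.

## 5 Discussion

The threshold has a simple explanation. By (4), the derivative $(I+H_u)J_u$ of the denoised estimate is a local martingale. Its fluctuations along a perturbation decrease the logarithm of the length on average, while transverse fluctuations increase it. For an isotropic Hessian, a diagonal entry has three times the variance of an off-diagonal one. The balance is therefore between $d-1$ and $3$.

Forgetting in law does not detect this balance. For the data above in high dimension, the same dynamics that satisfies a Harris contraction separates nearby trajectories. Exact scores do not remove the effect.

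**Limitations and perspectives.** The sign of the top exponent at $d=4$ is left open. Theorem 4.3 is perturbative, with constants depending on $d$, and Theorem 4.5 separates the scales before their number grows. We do not claim that either model describes a particular dataset. The best constant in part 2 of Proposition 3.4 lies between $1/8$ and $1/2$, and we have not determined it. Discretized samplers and the probability flow ODE are not treated.

# Appendix

## A Comparison with the literature

The flow $J_u$ is a time change of the one used by Mikulincer and Shenfeld (2024) and by Klartag and Lehec (2025), who bound it from above through the eigenvalues of the posterior covariance. Alberts et al. (2025) prove qualitative stability of the shared-noise coupling for compactly supported targets. For the probability flow ODE, Chewi et al. (2026) prove stability in the target, and Sarkar (2026) computes the local divergence at the boundary between two modes. We know of no earlier computation of the spectrum (7), or of the threshold $d=4$, for a diffusion sampler.

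In the flows of Le Jan and of Baxendale and Harris, the velocity field is Gaussian and independent at distinct times. Here it is a nonlinear function of one fixed distribution, and the trajectory is correlated with it. Proposition 3.1 and Lemma 4.2 replace independence and Gaussianity.

Several tools are borrowed:

- The equations (4) are those of stochastic localization (Eldan, 2013).
- The entropy computation in Corollary 3.2 follows Eldan, Lehec and Shenfeld (2020).
- Part 1 of Proposition 3.4 is a pathwise form of the link between estimation error and dimension (Wu and Verdú, 2011).
- Lemma 4.2 uses the forward–backward decomposition of Lyons and Zheng (1988).
- The reduction of isotropic matrix products to independent sums is classical (Newman, 1986).

## B A priori bounds and proofs for Section 3

Set $T_u^*=\sup_{|z|\le1}\|T(u,X_u+\sigma_uz)\|$.

**Lemma B.1.** *For every $\pi$, all moments of $S_u,H_u,T_u$ are bounded uniformly in $u$. Almost surely, there is $\Xi<\infty$ such that for all $u\ge0$,*
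$$|Z_u|+|S_u|+\|H_u\|+T_u^*\le\Xi\log^{3/2}(2+u).$$
*Consequently, Itô integrals on $[0,u]$ whose integrands are polynomially bounded in $S,H,T$ are almost surely $o(u)$.*

*Proof.* The moment bounds follow from (3) and Jensen's inequality.

The variables $\xi_n=\sup_{u\in[n,n+1]}e^{|Z_u|^2/8}$ are identically distributed and integrable. On $[n,n+1]$, the continuous process $\Theta_u=\mathbb E[e^{|Z_u|^2/8}\mid\mathcal F_u]$ is dominated by the martingale $\mathbb E[\xi_n\mid\mathcal F_u]$. Doob's inequality and the Borel–Cantelli lemma give $\xi_n=O(n^2)$ and $\Theta_u=O(u^2)$.

Moving $X_u$ by $\sigma_uz$, with $|z|\le1$, reweights the conditional law of $Z_u$ by $e^{-\langle z,Z_u\rangle}$. Under the reweighted law, the mean of $e^{|Z_u|^2/16}$ is at most
$$\mathbb E\big[e^{|Z_u|^2/16+|Z_u|}\mid\mathcal F_u\big]\;\mathbb E\big[e^{|Z_u|}\mid\mathcal F_u\big]\le C\Theta_u^2.$$
Its moments up to order three are therefore at most $C(1+\log\Theta_u)^{3/2}$. This proves the pathwise bound.

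The Itô integrals have brackets $O(u\log^ku)$ for some $k$. The law of the iterated logarithm gives the last claim. ∎

**Proof of Corollary 3.2.** Let $\pi_t$ be the forward marginals and $\ell=t_1-t_0$. Let $R_t$ and $G_t$ be the gradient and Hessian of $\log(\pi_{t_1-t}/\varphi)$ along the backward trajectory. Itô's formula gives
$$dR=R\,dt+\sqrt2\,G\,dW,\qquad dG=2(G-G^2)\,dt+d(\text{martingale}).$$
All the martingales are square integrable on $[0,\ell]$ by Lemma B.1. The Jacobian solves $\dot J=(2G-I)J$.

Set $w(t)=e^{2(\ell-t)}-1$. As in Proposition 3.1, $w\operatorname{tr}(PG)$ has drift $2wq(P,G)-2\operatorname{tr}(PG)$. Since $w(\ell)=0$,
$$\mathbb E\log\operatorname{vol}(V)+r\ell=w(0)\,\mathbb E\operatorname{tr}(P_0G_0)+2\int_0^\ell w\,\mathbb Eq(P,G)\,dt.$$
The Cramér–Rao inequality gives $\mathbb EG_0\preceq I-\operatorname{Cov}(\pi_{t_1})^{-1}\preceq0$. The right side is thus at most $\int_0^\ell w\,\mathbb E\|G\|^2dt$.

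Finally, $\frac d{dt}\big(w\,\mathbb E|R|^2\big)=2w\,\mathbb E\|G\|^2-2\,\mathbb E|R|^2$. Integrating and using de Bruijn's identity,
$$\int_0^\ell w\,\mathbb E\|G\|^2dt\le\int_0^\ell\mathbb E|R|^2dt\le\mathrm{KL}(\pi\|\varphi).\qquad∎$$

**Proof of Proposition 3.4.** Write $\sigma=\sigma_u$. For large $u$, (2) gives
$$e^{-(1+|Z_u|)^2/2}\,\pi(B(X_\infty,\sigma))\le\frac{\sigma^dp_\sigma(X_u)}{\varphi(0)}\le\pi(B(X_\infty,u\sigma))+e^{-(u-|Z_u|)^2/2}.$$
Hence $\log p_\sigma(X_u)=\Delta u/2+o(u)$. By (4), $\int_0^u|S|^2=\Delta u+o(u)$. The drift of $|S|^2$ is $\|H\|^2-|S|^2$, so also $\int_0^u\|H\|^2=\Delta u+o(u)$.

Since $q(I,H)=-\|H\|^2$, equation (5) completes part 1. Part 2 follows from (5), (6) and $q\le\|H\|^2/2$.

For part 3, let $X'$ be another solution with the same noise, and set $y_u=|X'_u-X_u|/\sigma_u$. Because $I+H_u\succeq0$, as long as $y_u\le1$ we have
$$\frac d{du}\log y_u\le\operatorname{tr}(I+H_u)-\frac12+y_uT_u^*.$$
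By part 1, the integral of the first two terms over $[0,u]$ is at most $\Xi'-cu$, for some $c>0$ and some random $\Xi'<\infty$. Thus $y_u\le y_0e^{\Xi'+1-cu}$ as long as $y\le1$ and $\int_0^uyT^*\le1$. By Lemma B.1, neither constraint is ever reached if $y_0$ is small enough. Then $X'_u-X_u\to0$. ∎

## C Proof of Lemma 4.2

Fix $i,j,k,l$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. Set $F=S_i(H_{kl}\mathbf e_j-H_{kj}\mathbf e_l)$. Since $T$ is symmetric, $\sigma_u\operatorname{div}F=\mathcal N_{ijkl}$.

Consider Riemann sums for the integral of $F/\sigma$ against $X$ over $I_n$. With left endpoints, they converge to
$$\int_{I_n}\langle F,S\rangle\,du+\xi_n,\qquad\xi_n=\int_{I_n}\langle F,dW\rangle.$$
With right endpoints, they converge to an Itô integral $\xi_n^*$ for the reversed filtration, in which $X$ is a time-changed Brownian motion. Both $\xi_n$ and $\xi_n^*$ have bracket $\int_{I_n}|F|^2du$. The two limits differ by the covariation of $F/\sigma$ and $X$, so
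$$\int_{I_n}\mathcal N_{ijkl}\,du=\xi_n^*-\xi_n-\int_{I_n}\langle F,S\rangle\,du.\tag{10}$$

The variables $\xi_n^2-\int_{I_n}|F|^2$ are centered and orthogonal. Their variances are bounded, by Lemma B.1 and the Burkholder–Davis–Gundy inequality. Their averages therefore tend to zero almost surely. Since $|F|^2\le2(|S|^4+\|H\|^4)$, the Cauchy–Schwarz inequality yields
$$\limsup_N\frac1N\sum_{n<N}|\xi_n|\le\sqrt{2L}\,\varepsilon^2.$$
The same argument applies to $\xi_n^*$. By Hölder's inequality, the absolute value of the last term of (10) has limiting average at most $CL\varepsilon^3$. Dividing by $L$ proves the lemma. ∎

## D Proof of Lemma 4.4

Fix the additive constant in $h$ by $\int h\varphi=0$. The covariance becomes
$$K(x,y)=-\log|x-y|+g(x)+g(y),$$
where $g$ is smooth and $g(x)=\log(1+|x|)+O(1)$. After discarding a deterministic factor, $M=e^{\gamma^2g}\tilde M$, where $\tilde M={:}e^{\gamma h}{:}\,dx$ is the Wick exponential. Let $B$ be the unit ball. We use the following standard facts (Rhodes and Vargas, 2014; Berestycki, 2017; Janson, 1997).

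- **(F1)** For $\gamma^2<2d$, the limit defining $M$ exists in probability. Hence $M$ transforms with $h$ under translations, dilations and addition of constants.
- **(F2)** For $\Phi\ge0$, $\ \mathbb E\int\Phi(x,\tilde M)\,\tilde M(dx)=\int\mathbb E\,\Phi\big(x,e^{\gamma^2K(x,\cdot)}\tilde M\big)\,dx$.
- **(F3)** All negative moments of $\tilde M(B)$ are finite.
- **(F4)** If $Y=\sum_mY_m$ is a Wiener chaos expansion and $p\ge2$, then $\|Y\|_{L^p}^2\le\sum_m(p-1)^m\|Y_m\|_{L^2}^2$.

The bounds in (F3) are uniform in $\gamma\le1/2$. Indeed, $\tilde M$ is a conditional expectation of a chaos with parameter $1/2$, and Jensen's inequality applies.

*Step 1: Zooming in on the sample.* Weight the underlying probability by $\int\rho\,dM$, which does not change its null sets. By (F2) and translation invariance, given $X_\infty=x$, the measure $\pi_\gamma$ recentered at $x$ has the law of the normalization of $w\nu$, where
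$$\nu(dy)=|y|^{-\gamma^2}M(dy),\qquad w(y)=\rho(x+y)\,e^{\gamma^2g(x+y)}.$$
The function $w$ is Lipschitz and $w(0)>0$. The process $Z$ remains independent. We work in this representation.

Let $c_u=\int h(\sigma_uy)\varphi(y)\,dy$ and $h^u=h(\sigma_u\cdot)-c_u$. Build $\nu_u$ from $h^u$ as $\nu$ is built from $h$. By (F1),
$$\nu(\sigma_u\,\cdot)=\sigma_u^{d-\gamma^2/2}e^{\gamma c_u}\nu_u.$$
The Gaussian process $(h^u,Z_u)$ is stationary and its correlations tend to zero, so it is mixing.

Along integers, $c_u=o(u)$ because $c_u$ is centered Gaussian with variance $O(u)$. Likewise $\log\nu_u(B)=o(u)$, because these variables are identically distributed and integrable by (F3). By monotonicity in the radius, the local dimension is $d-\gamma^2/2$.

*Step 2: Expansion in $\gamma$.* Set $\psi_u=\nu_u*\varphi$ and $\psi=\psi_0$. For a multi-index $a$,
$$\partial^a\psi(z)=\int\chi\,d\tilde M,\qquad\chi(y)=\partial^a\varphi(z-y)\,e^{\gamma^2(g(y)-\log|y|)}.$$
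The chaos components of orders zero and one are $\int\chi$ and $\gamma\int\chi h$. By (F4), for small $\gamma$, the squared $L^{16}$ norm of the remainder is at most
$$\iint|\chi(y)\chi(y')|\,\big(15\gamma^2K(y,y')\big)^2e^{15\gamma^2|K(y,y')|}\,dy\,dy'\le C_a\gamma^4(1+|z|)^2.$$
Since $\big|g(y)-\log|y|\big|\le C+\log^+(1/|y|)$, the exponential factor can be removed from the first two components with an error of the same order. Thus
$$\big\|\partial^a\psi(z)-\partial^a(1+\gamma\,h*\varphi)(z)\big\|_{L^{16}}\le C_a\gamma^2(1+|z|).\tag{11}$$

Moreover, $\psi(z)\ge c(1+|z|)^{-\gamma^2}M(z+B)$. By (F1), $M(z+B)$ is $e^{\gamma(h*\varphi)(z)}$ times a copy of $M(B)$. The variance of $(h*\varphi)(z)$ is $O(\log(2+|z|))$, so (F3) gives $\|1/\psi(Z_0)\|_{L^{16}}\le C$.

Define the stationary processes
$$\bar S_u=\nabla\log\psi_u(Z_u),\qquad\bar H_u=\nabla^2\log\psi_u(Z_u),\qquad G_u=\nabla^2(h^u*\varphi)(Z_u),$$
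and $\bar\Gamma_u=\min(1,\sup_{|z|\le A}\|\nabla^2\log\psi_u(z)\|)$. We have
$$\nabla^2\log\psi=\nabla^2\psi+\frac{1-\psi}\psi\nabla^2\psi-\frac{\nabla\psi\,\nabla\psi^\top}{\psi^2}.$$
Hölder's inequality and (11) now give
$$\|\bar S_u\|_{L^4}\le C\gamma,\qquad\|\bar H_u-\gamma G_u\|_{L^4}\le C\gamma^2.\tag{12}$$
By (11) and the Sobolev embedding, the $C^2$ norm of $\psi-1$ on $B(0,A)$ has mean at most $C_A\gamma$. Hence $\mathbb E\bar\Gamma_0\le C_A\gamma$, after enlarging $C_A$.

*Step 3: Removing the weight $w$.* The quantities $\bar S_u,\bar H_u,\bar\Gamma_u$ are determined by the first two moments of the probability measures proportional to $\varphi(z-y)\nu_u(dy)$, for $z=Z_u$ or $|z|\le A$. The third moments of these measures are bounded by $CR_u$, where
$$R_u=e^{2A^2+2|Z_u|^2}\,\nu_u(B)^{-1}\int(1+|y|)^3e^{-|y|^2/4}\nu_u(dy).$$
This process is stationary, and $\mathbb E\log^+R_0<\infty$ by (F3). By Fubini's theorem, the set $\mathcal U=\{u:R_u>e^{u/12}\}$ almost surely has finite measure.

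The true quantities $S_u,H_u,\Gamma_u$ are obtained by reweighting the same measures by $w(\sigma_uy)/w(0)=1+O(\sigma_u|y|)$. For large $u\notin\mathcal U$, they therefore differ from the stationary ones by $O(\sigma_uR_u^3)=o(1)$.

The set $\mathcal U$ contributes nothing to the time averages below. For the true processes this follows from Lemma B.1. For the stationary ones it follows from the ergodic theorem and truncation. Hence, almost surely,
$$\frac1u\int_0^u\big(|S-\bar S|^4+\|H-\bar H\|^4+|\Gamma-\bar\Gamma|\big)\to0.$$

*Step 4: Isotropy.* The ergodic theorem now shows that the time average of $\Gamma$ tends to $\mathbb E\bar\Gamma_0$. With (12), it also gives $\varepsilon\le C\gamma$ and
$$a_L\le\gamma^2\,\mathbb E\big\|\langle G\otimes G\rangle_0-\Pi\langle G\otimes G\rangle_0\big\|+C\gamma^3.$$
Given $Z$, the process $G$ is centered Gaussian. Its covariance at a single time is a fixed rotation-invariant tensor. The spectral density of $h$ is proportional to $|k|^{-d}$, so covariances between entries of $G_u$ and $G_{u'}$ are bounded by
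$$C\sigma_u^2\sigma_{u'}^2\int_0^\infty k^3e^{-(\sigma_u^2+\sigma_{u'}^2)k^2/2}\,dk\le Ce^{-|u-u'|}.$$
By Wick's formula, each entry of $\langle G\otimes G\rangle_0$ has variance at most $C/L$. Its mean is fixed by $\Pi$, which proves the bound on $a_L$. ∎

## E Finite perturbations (proof of Theorem 4.3, part 2)

By absolute continuity, it suffices to treat $X_0\sim p_1$. Set $n=\log(1/\delta)$ and $\mu=\frac{\gamma^2}2\frac{d-4}{d(d+2)}$. The terms $o(n)$ below are understood in probability, with $h$ fixed.

The law of $X'$ converges to that of $X$ in total variation. Hence $Z'_u=(X'_u-X'_\infty)/\sigma_u$ obeys the same estimates in probability as $Z_u$.

*Step 1: Growth below the noise level.* The difference $D=X'-X$ solves $\dot D=\tilde HD$, where $\tilde H_u=\int_0^1H(u,X_u+\lambda D_u)\,d\lambda$. In particular it never vanishes. Let $P_u$ be the projection onto $D_u$, and set
$$k_u=\frac d{du}\log|D_u|=\frac{\langle D_u,\dot D_u\rangle}{|D_u|^2}.$$
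Write $H'$ for the value of $H$ along $X'$. By (4), $d\dot D=-\dot D\,du+\sigma(H'-H)\,dW$. Consequently,
$$dk=\big(q(P,\tilde H)-k\big)\,du+\frac{\sigma\langle D,(H'-H)\,dW\rangle}{|D|^2}.$$

Let $\tau=\inf\{u:|D_u|\ge\sigma_u/n\}\wedge4n$. On $[0,\tau]$, the integrand of the martingale is bounded by $T_u^*$. Also $\|\tilde H_u-H_u\|\le T_u^*/n$, which tends to zero uniformly by Lemma B.1. Since $\varepsilon^2\ge\Delta>0$, the path $P$ is slow on $[0,\tau]$ for large $n$.

Using (9) with $L=\gamma^{-2/3}$, we obtain, uniformly in $u\le\tau$,
$$\big|\log|D_u|+n-\mu u\big|\le C\gamma^{7/3}u+o(n).$$
For small $\gamma$, it follows that $\tau<4n$ with probability tending to one, and that
$$\frac{\log\sigma_\tau}{\log\delta}=\frac\tau{2n}=1-2\mu+O(\gamma^{7/3})+o(1).\tag{13}$$

*Step 2: Upper bound on the final distance.* With probability tending to one,
$$|D_\infty|\le|D_\tau|+\sigma_\tau(|Z_\tau|+|Z'_\tau|)\le n\sigma_\tau.$$

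*Step 3: Lower bound on the final distance.* Choose $A$ such that $2\,\mathbb P(|Z_0|>A-1)\le1/8$. Then decrease $\gamma_0$ so that $C_A\gamma_0\le1/8$. Set $\tau'=\tau+\gamma^3n$, and consider the event $\{|D_\infty|\le\sigma_{\tau'}\}$.

On this event, if $u\le\tau'$ and $|Z_u|,|Z'_u|\le A-1$, the segment $[X_u,X'_u]$ lies in $B(X_\infty,A\sigma_u)$. Since $\tilde H\succeq-I$ always,
$$k_u\ge-\Gamma_u-\mathbf 1_{\{|Z_u|>A-1\}}-\mathbf 1_{\{|Z'_u|>A-1\}}.$$
Lemma 4.4 and the ergodic theorem give $\int_\tau^{\tau'}k_u\,du\ge-\gamma^3n/4-o(n)$. Therefore
$$|D_{\tau'}|/\sigma_{\tau'}\ge e^{\gamma^3n/4-o(n)}.$$
On the same event, this ratio is at most $1+|Z_{\tau'}|+|Z'_{\tau'}|$, which is at most $n$ with probability tending to one. The probability of the event thus tends to zero.

We have shown that $e^{-\gamma^3n/2}\sigma_\tau\le|D_\infty|\le n\sigma_\tau$ with probability tending to one. Together with (13), this proves the claim. ∎

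## F Proof of Theorem 4.5

Fix the rotations. In this appendix, constants may depend on $f$, $n$ and $d$. Let $F^k(x)=\prod_if(b^k(O_kx)_i)$ and $F=\prod_kF^k$. A subscript $s$ denotes convolution with $\mathcal N(0,sI)$. All these functions are bounded above and away from zero, uniformly in $b$.

*Step 1: Separating the levels.* With $s=\sigma^2/(1+\sigma^2)$,
$$p_\sigma(x)\propto e^{-|x|^2/(2+2\sigma^2)}\,F_s\big(x/(1+\sigma^2)\big).$$
Thus $2J_\infty$ is the ordered exponential of $\nabla^2\log F_s(Y_s)$ as $s$ decreases from $1/2$ to $0$. By (2), $Y_s=(X_\infty+B_{\sigma^2})/(1+\sigma^2)$, where $B$ is a Brownian motion independent of $X_\infty$.

The function $F$ has finitely many frequencies $\xi=\sum_lb^lO_l^\top m_l$, with bounded $m_l\in\mathbb Z^d$. If $k$ is the largest index with $m_k\ne0$, then $|\xi|^2\ge b^{2k}/2$ for large $b$. Hence
$$\sup_x\|\nabla^2\log F_s(x)\|\le C\sum_kb^{2k}e^{-b^{2k}s/4}.$$
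This bound has uniformly bounded integral. Outside the windows $b^{2k}s\in[1/R,R]$, its integral is at most $C(R^{-1}+e^{-R/4})$.

On the $k$-th window, frequencies with a nonzero $m_l$ for some $l>k$ are negligible. The others satisfy $b^{-k}\xi=O_k^\top m_k+O(1/b)$. For $|a|\le2$, uniformly in $x$ and on the window,
$$b^{-k|a|}\partial^aF_s=\Big(\prod_{l<k}F^l\Big)\,b^{-k|a|}\partial^aF^k_s+o(1).$$
We may therefore replace $\nabla^2\log F_s$ on this window by $\nabla^2\log F^k_s$, which is diagonal in the basis given by $O_k$.

*Step 2: Independence of the levels.* By the Riemann–Lebesgue lemma, the phases $(b^kO_kX_\infty)_i$ modulo $2\pi$ converge jointly to independent variables with density $f/2\pi$. The Brownian motions $t\mapsto b^kO_kB_{tb^{-2k}}$ converge jointly to independent ones, since their cross-covariances tend to zero.

Letting $b\to\infty$ and then $R\to\infty$, we find that $2J_\infty$ converges in law to
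$$(O_n^\top D_nO_n)\cdots(O_1^\top D_1O_1),$$
where the $D_k$ are diagonal with independent entries distributed as $j$. When the $O_k$ are independent and Haar distributed, each factor adds an independent copy of $\zeta$ to the logarithm of the length of a vector. This proves the first claim.

*Step 3: The law of $j$.* The variable $j$ is bounded above and away from zero. Truncating its defining integral at $s=R$ gives the derivative of the one-dimensional backward flow on the circle, started from the density $f_R/2\pi$. For every noise path, this flow commutes with translation by $2\pi$, so its derivative has mean one over a period. Since $f_R\to1$ uniformly, $\mathbb Ej=1$.

An integration by parts gives
$$\mathbb E\log j=-\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\frac{(f_s')^2}{f_s}\,dx\,ds<0,$$
so $j$ is not constant.

*Step 4: The sign of $\Lambda_d$.* For $d=2$, integrating over $\theta$ gives
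$$\Lambda_2=\mathbb E\log\frac{j_1+j_2}2<0.$$
As $d\to\infty$, $U=\sum_i\theta_i^2j_i^2$ converges in probability to $\mathbb Ej^2$. Thus $\Lambda_d\to\frac12\log\mathbb Ej^2>0$.

For monotonicity, let $U_i=\sum_{l\ne i}\theta_l^2j_l^2/(1-\theta_i^2)$. This variable is independent of $\theta_i$ and has the law that $U$ has in dimension $d-1$. We have the convex combination
$$U=\sum_i\frac{1-\theta_i^2}{d-1}\,U_i.$$
The $U_i$ are not almost surely equal, so strict concavity of the logarithm gives $\Lambda_d>\Lambda_{d-1}$.

Finally, if $f=1+af_0$, the variables $x_i=j_i-1$ are centered and $O(a)$. Taylor's formula gives
$$\zeta=\sum_i\theta_i^2x_i+\frac12\sum_i\theta_i^2x_i^2-\Big(\sum_i\theta_i^2x_i\Big)^2+O(|x|^3).$$
Since $\mathbb E\theta_i^4=3/(d(d+2))$, its mean is $\operatorname{Var}(j)\big(\frac12-\frac3{d+2}+O(a)\big)$. ∎
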